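# Exact Normalisation of a Random Number Generator with Drifting Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a source of independent bits with an unknown, drifting bias can be un-biased with no error at all. The sequence of biases is assumed to lie in a known closed, convex, shift-invariant set, with probabilities bounded away from 0 and 1. Call a square-summable difference of two admissible sequences a *transient*. If the transients span a space of infinite dimension, then no stopping rule produces even one exactly fair bit. Otherwise a single deterministic procedure produces exactly fair independent bits, almost surely at the full entropy rate of the source.

It follows that positive bounds on the speed and the higher differences of the drift never permit exact un-biasing, unless they force the bias to be constant. On the other hand, a drift superposed, with bounded total amplitude, from a known compact set of frequencies can be removed exactly if and only if that set has Lebesgue measure zero. The positive results are existence theorems, with no bound on computation or on expected waiting time.

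## 1 Introduction

The bits of a quantum random number generator (QRNG) are usually modelled as independent. Their bias depends on detectors, temperature and power supply, so it changes with time. Von Neumann's procedure [20], which replaces 01 by 0 and 10 by 1 and deletes the other pairs, removes a constant bias exactly. Abbott and Calude [1] analysed it for a bias which stays within $\beta$ of a nominal value and moves by at most $\delta$ at each step. They bounded the distance of the output from the uniform distribution, and concluded that a real device can be un-biased only approximately.

Their analysis concerns one procedure and one description of the drift. Another procedure might wait as long as it likes before writing a bit, and a better understood device might satisfy stronger hypotheses. We therefore ask: *what must be known about the drift for some procedure to un-bias the source exactly?*

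Exact procedures reaching the entropy rate are due to Elias [7] and Peres [17] for a constant bias; see Garivier [8] for a recent treatment covering exchangeable sources. Finite Markov chains are treated in [4, 7, 21]. These methods match finite strings which have the same probability under every admissible source.

For a varying bias, the general results we know are approximate. The parity of many bits is exponentially close to fair, and long outputs with small error are obtained in [10, 22]. Beigi, Etesami and Gohari [3], and Beigi, Bogdanov, Etesami and Guo [2], classify by attainable error the sources in which an adversary chooses each distribution from a finite list. Kosloff and Soo [12] treat biases with square-summable increments, and obtain an output whose law is equivalent to that of an independent, identically distributed sequence. We know of no earlier criterion for zero error under drift.

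We answer the question for every closed, convex, shift-invariant set of bias sequences bounded away from 0 and 1. The model of [1] is such a set. The answer depends only on the linear space spanned by the transients.

- If this space has infinite dimension, no rule produces a fair bit, even if it is allowed to fail to stop (Theorem 6).
- If it has finite dimension, one normaliser produces the uniform distribution on infinite sequences from every admissible source. After $n$ input bits its output length is, almost surely, the entropy of those bits up to $o(n)$ (Theorem 20).

The second case includes models in which no two distinct sets of strings of a common length have the same probability under all admissible sources. There the classical matching argument is unavailable. A periodic disturbance with a known irrational period and an unknown Lipschitz wave form is an example.

The negative result is proved by analytic continuation along a transient. The positive result uses a *Bernoulli factory*, that is, a rule whose output probability is a prescribed function of the unknown bias. Keane and O'Brien [11] built factories by repeatedly correcting an approximation, and we borrow this idea. Their construction and its extensions [14, 16] toss the same coins again and again. Here each coin is tossed once, part of the bias can never be learned, and there is no von Neumann procedure to supply auxiliary randomness.

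## 2 Notation

Let $B=\{0,1\}$. We write $B^n$, $B^{\le n}$, $B^*$ and $B^\omega$ for the strings of length $n$, the strings of length at most $n$, all strings, and the infinite sequences. The prefix of length $n$ of $\mathbf x\in B^\omega$ is $\mathbf x(n)$. Logarithms are binary, $H$ is the binary entropy function, and $[\,\cdot\,]$ is the indicator of a statement.

Real sequences are indexed by $\mathbb N=\{1,2,\dots\}$ and carry the product topology. The shift is $(Sv)_i=v_{i+1}$. For a real sequence or vector $r$ and a string $x$, put
$$\mu_r(x)=\prod_{i:\,x_i=1}r_i\prod_{i:\,x_i=0}(1-r_i).$$
If $p\in[0,1]^{\mathbb N}$, this defines the law $\mu_p$ on $B^\omega$ of independent bits with $\mu_p(x_i=1)=p_i$. Expectation under $\mu_p$ is written $\mathbb E_p$.

## 3 The finite case

In this section the output is one bit, or one element of a finite set.

### 3.1 Source probability spaces and transients

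**Definition 1.** A *drift model* is a non-empty, closed, convex set $K\subseteq[\eta,1-\eta]^{\mathbb N}$, for some $\eta>0$, such that $SK\subseteq K$. Its *transients* are the elements of $(K-K)\cap\ell^2$. Their linear span is denoted by $T(K)$.

Shift-invariance says that the hypotheses on the device still hold if we start reading later. By Kakutani's theorem [9], two sources in $K$ are equivalent if they differ by a transient, and mutually singular otherwise. So transients are the part of the drift which even the whole output does not determine.

**Example 2.** The model of [1] consists of the sequences $p_i=\bar p+\varepsilon_i$ with $|\varepsilon_i|\le\beta$ and $|\varepsilon_{i+1}-\varepsilon_i|\le\delta$, where $0<\delta\le\beta<\min(\bar p,1-\bar p)$. Here $T(K)$ contains every finitely supported sequence. For a model consisting of constant sequences, $T(K)=\{0\}$.

The space $T(K)$ is shift-invariant, so the following applies to it.

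**Fact 3.** *Let $X$ be a linear space of real sequences with $SX\subseteq X$.*

*(a) If $\dim X=\infty$, then $v\mapsto(v_1,\dots,v_n)$ maps $X$ onto $\mathbb R^n$ for every $n$.*

*(b) If $\dim X=d<\infty$, then $q(S)X=\{0\}$ for the characteristic polynomial $q$ of $S$ on $X$. If also $X\subseteq\ell^2$, then all roots of $q$ have modulus less than 1, and every sequence $v$ with $q(S)v\in\ell^2$ is in $\ell^2$.*

*Proof.* If the map in (a) is not onto, a non-trivial linear relation among $v_1,\dots,v_n$ holds on $X$. Its shifts give a linear recurrence, so $\dim X<\infty$.

The first claim of (b) is the Cayley–Hamilton theorem. A complex eigenvector of $S$ with eigenvalue $\zeta$ is a multiple of $(\zeta^{i-1})_i$, so $X\subseteq\ell^2$ forces $|\zeta|<1$. For such $\zeta$, if $(S-\zeta)v=w\in\ell^2$, then $v_{i+1}=\zeta^iv_1+\sum_{j\le i}\zeta^{i-j}w_j$, and $v\in\ell^2$ by Young's inequality. Apply this to each factor of $q$. ∎

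**Definition 4.** A *rule* is a map $F$ from a prefix-free set of strings to a finite set. On input $\mathbf x$ it stops at the prefix of $\mathbf x$ in its domain, if there is one, and outputs the value there. A rule with values in $B$ is *fair* for $K$ if
$$\mu_p(F=0)=\mu_p(F=1)>0\qquad\text{for all }p\in K.$$
A *block rule* is a rule whose domain lies in some $B^n$.

Rules have no auxiliary randomness. Von Neumann's rule is a block rule with domain $\{01,10\}$.

### 3.2 Normalisation by blocks

We first determine how far block rules reach.

**Proposition 5.** *For every $d\ge1$, one block rule is fair for all $p\in(0,1)^{\mathbb N}$ which satisfy some recurrence $p_{i+d}=\sum_{j=0}^{d-1}c_jp_{i+j}$. A drift model has a fair block rule if and only if its linear span has finite dimension.*

*Proof.* Under such a recurrence, $p_i$ is an integer polynomial in $c_0,\dots,c_{d-1},p_1,\dots,p_d$ of degree at most $i$, whose coefficients have absolute sum at most $d^i$. For $U\subseteq B^n$, therefore, $\mu_p(U)$ is an integer polynomial in $2d$ variables, of degree at most $n^2$, with coefficients bounded by $2^n(1+d^n)^n$. There are $2^{n^{O(1)}}$ such polynomials and $2^{2^n}$ sets. For large $n$, two distinct sets $U,U'$ have the same polynomial. Output 0 on $U\setminus U'$ and 1 on $U'\setminus U$. By Fact 3(b), this covers every model of finite dimension.

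If the span of $K$ has infinite dimension, so has that of $K-K$. By Fact 3(a) and convexity, the projection of $K$ to $\mathbb R^n$ has interior points. For a fair block rule $F$, the polynomial $\mu_r(F=1)-\mu_r(F=0)$ would then vanish for all $r\in\mathbb R^n$. But it equals $\pm1$ when $r$ is a string in the domain of $F$. ∎

### 3.3 Sources with infinitely many independent transients

**Theorem 6.** *If $K$ is a drift model with $\dim T(K)=\infty$, then no rule is fair for $K$.*

*Proof.* Suppose that $F$ is fair, and put $f=[F=1]-[F=0]$. Then $\mathbb E_pf=0$ for all $p\in K$, and $f=1$ on $wB^\omega$ for some string $w$ of length $n\ge1$.

By Fact 3(a) there are transients $a^j-b^j$, with $a^j,b^j\in K$ and $1\le j\le n$, whose first $n$ coordinates form a basis of $\mathbb R^n$. Put $p=\frac1{2n}\sum_j(a^j+b^j)$. Choose $v=\sum_jc_j(a^j-b^j)$ so that
$$p_i+v_i=w_i\qquad(1\le i\le n).\tag{1}$$
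Then $v\in\ell^2$, and by convexity $p+tv\in K$ for all small real $t$.

Let $\sigma_i=\sqrt{p_i(1-p_i)}$, $e_i=(x_i-p_i)/\sigma_i$ and $u_i=v_i/\sigma_i$, so that $u\in\ell^2$. The products of finitely many distinct $e_i$ are orthonormal in $L^2(\mu_p)$. Hence
$$Q_k=\sum_{|I|=k}\ \prod_{i\in I}u_ie_i\qquad\text{satisfies}\qquad\|Q_k\|^2\le\frac{\|u\|_2^{2k}}{k!}.$$
So $L_t=\sum_{k\ge0}t^kQ_k$ converges in $L^2(\mu_p)$ for every complex $t$, and $G(t)=\mathbb E_p(fL_t)$ is an entire function.

The conditional expectation of $L_t$ given the first $N$ bits is $\prod_{i\le N}(1+tu_ie_i)$. Its $i$th factor is $(p_i+tv_i)/p_i$ if $x_i=1$, and $(1-p_i-tv_i)/(1-p_i)$ if $x_i=0$. Thus, for every real $t$ and every string $x$,
$$\int_{xB^\omega}L_t\,d\mu_p=\mu_{p+tv}(x).\tag{2}$$
For small real $t$ this gives $G(t)=\mathbb E_{p+tv}f=0$. Therefore $G$ vanishes identically.

By (1) and (2), however, $L_1$ vanishes almost everywhere outside $wB^\omega$ and has integral 1 on $wB^\omega$. Hence $G(1)=1$, a contradiction. ∎

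**Comment.** Convexity is needed. The sequences $\bar p+c\rho^{i}$ with $|c|\le\beta$ and $0\le\rho\le1$ form a closed, shift-invariant set with infinitely many independent transients. Each satisfies a recurrence of order 2, so Proposition 5 gives a fair rule.

### 3.4 Filtering and estimating the bias

From now on, up to and including Proposition 19, $K$ is a drift model with $d=\dim T(K)<\infty$, unless a statement says otherwise. Let $q(\zeta)=\sum_{j=0}^dq_j\zeta^j$ be the monic polynomial of Fact 3(b) for $T(K)$, with $q=1$ if $d=0$. Put $\|q\|_1=\sum_j|q_j|$ and define an affine filter by
$$(Ar)_i=\frac1{\|q\|_1}\Big(\sum_{q_j>0}q_jr_{i+j}+\sum_{q_j<0}|q_j|(1-r_{i+j})\Big).$$
It satisfies $Ar-Ar'=q(S)(r-r')/\|q\|_1$. We write $\Theta=AK$ for the set of filtered biases, and $y=A\mathbf x$ for the filtered input. Call a set of indices *separated* if any two of them differ by more than $d$.

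**Fact 7.** *The set $\Theta\subseteq[\eta,1-\eta]^{\mathbb N}$ is a drift model with no non-zero transient. If $p\in K$ and $\theta=Ap$, then*
$$0\le y_i\le1,\qquad\mathbb E_py_i=\theta_i,\qquad\mu_p(y_i=1)\ge\eta^{d+1},$$
*and the $y_i$ with $i$ in a separated set are independent.*

*Proof.* If $Ap-Ap'\in\ell^2$, then $p-p'\in\ell^2$ by Fact 3(b). So $p-p'\in T(K)$ and $Ap=Ap'$. The other claims hold because $A$ commutes with $S$, and $(Ar)_i$ is a convex combination of $r_i,\dots,r_{i+d}$, some of them complemented. ∎

Each coordinate of $\theta$ can be recovered from the distant future, in a way which tolerates noise. The proof uses the minimax duality familiar from linear estimation over convex classes [5].

**Lemma 8.** *For all $i,N\ge1$ and $\sigma>0$ there are a real $c$ and a finite family $h=(h_j)_{N<j\le L}$ with $\|h\|_2\le\sigma$ such that*
$$\Big|\theta_i-c-\sum_jh_j\theta_j\Big|\le\sigma\qquad\text{for all }\theta\in\Theta.$$

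*Proof.* The set $D=\Theta-\Theta$ is compact and convex. No element of the compact set $\{v\in D:v_i\ge\sigma\}$ is in $\ell^2$. Hence there is an $L$ such that $\sum_{N<j\le L}v_j^2>\sigma^{-2}$ throughout that set. As $v_i\le1$ on $D$, every $v\in D$ satisfies
$$\min_{\|h\|_2\le\sigma}\Big(v_i-\sum_jh_jv_j\Big)=v_i-\sigma\Big(\sum_{N<j\le L}v_j^2\Big)^{1/2}\le\sigma.$$
Only finitely many coordinates are involved. By the minimax theorem for a bi-affine function on compact convex sets, one $h$ gives $v_i-\sum_jh_jv_j\le\sigma$ for all $v\in D$. Thus any two values of $\theta_i-\sum_jh_j\theta_j$ on $\Theta$ differ by at most $\sigma$. Let $c$ be one of them. ∎

We need estimators whose expectation is exactly unaffected by transients. They are obtained by averaging over random separated sets.

**Lemma 9.** *Let $w:\Theta\to\mathbb R$ be continuous, $N\ge1$ and $\epsilon>0$. There are a function $Z$ of finitely many bits $x_j$ with $j>N$, taking values in $[\min w,\max w]$, and a continuous $\bar w:\Theta\to\mathbb R$, such that*
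$$\mathbb E_pZ=\bar w(Ap)\quad\text{for all }p\in K,\qquad\|w-\bar w\|_\infty<\epsilon.$$

*Proof.* By Tietze's theorem, extend $w$ continuously to $[0,1]^{\mathbb N}$ with the same minimum and maximum. Choose $k$ and $\gamma>0$ such that $|w(\theta)-w(\theta')|<\epsilon/2$ whenever $|\theta_i-\theta'_i|<\gamma$ for all $i\le k$.

Introduce fair bits $b_j$ and uniform variables $U_j\in[0,1]$, independent of each other and of $\mathbf x$. Put
$$R_j=[\,b_j\dots b_{j+d}=10^d\,],\qquad\xi_j=R_j\,[\,U_j\le y_j\,],\qquad\rho=2^{-d-1}.$$
The set $\{j:R_j=1\}$ is separated. So, given $(b_j)$, the $\xi_j$ are independent bits with means $R_j\theta_j$, where $\theta=Ap$. Consequently the joint law of finitely many $\xi_j$ is a polynomial function of $\theta$ alone. Also $\xi_j$ has mean $\rho\theta_j$, and $\xi_j,\xi_{j'}$ are independent if $|j-j'|>d$.

For each $i\le k$ take $c,h$ from Lemma 8. The variable $c+\rho^{-1}\sum_jh_j\xi_j$ has mean within $\sigma$ of $\theta_i$, and variance at most $(2d+1)\sigma^2/\rho^2$. Let $\hat\theta_i$ be its nearest point in $[0,1]$, and put $\hat\theta_i=0$ for $i>k$.

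The expectation of $w(\hat\theta)$ is a polynomial $\bar w(\theta)$. By Chebyshev's inequality, $\|w-\bar w\|_\infty<\epsilon$ if $\sigma$ is small. Finally, let $Z$ be the average of $w(\hat\theta)$ over the $b_j$ and $U_j$, with $\mathbf x$ fixed. This is a deterministic function of the input, with the same expectation. ∎

### 3.5 Sources with finitely many independent transients

We now construct the factory. It alternates estimation with a fair bet which may end the game, as in bold play [6]. Betting martingales were used for approximate extraction in [2, 3]. In our game the fortune depends on $\theta$, so the player does not know it, but does know when it reaches 0 or 1.

**Theorem 10.** *Let $Y$ be a finite set, let $W$ be a continuous map from $\Theta$ to the strictly positive probability vectors on $Y$, and let $N\ge1$. There is a rule which ignores the first $N$ bits and which, for every $p\in K$, stops $\mu_p$-almost surely with output law $W(Ap)$.*

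*Proof.* First let $Y=B$. Call a continuous function $w:\Theta\to(0,1)$ a *target*. The rule keeps a current target, initially $\theta\mapsto W(\theta)(1)$. Fix $s$ with $(1-\eta)^s\le1/3$. A round has two steps. Each uses only bits beyond position $N$ and beyond all bits read before.

*Estimation.* Apply Lemma 9 to $w$ with $\epsilon=\min(1/6,\ \min w,\ 1-\max w)$. Read the bits which determine $Z$, and put
$$w'(\theta)=Z+w(\theta)-\bar w(\theta).$$
This function differs from the constant $Z$ by less than $\epsilon$, so it is a target. If $Z\le1/2$ then $w'<2/3$ throughout $\Theta$. Otherwise $1-w'<2/3$ throughout $\Theta$.

*Bet.* Read $y_{j_1},\dots,y_{j_s}$ at new separated indices, and put
$$u(\theta)=\frac{1-y_{j_1}\cdots y_{j_s}}{1-\theta_{j_1}\cdots\theta_{j_s}}\in[0,3/2],\qquad w''=\begin{cases}uw'&\text{if }Z\le1/2,\\ 1-u(1-w')&\text{if }Z>1/2.\end{cases}$$
If all $y_{j_l}$ equal 1, then $w''$ is identically 0 or identically 1. The rule stops and outputs this value. Otherwise $u>0$ throughout $\Theta$, so $w''$ is a target, and the next round starts with it.

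Fix $p\in K$ and let $\theta=Ap$. Given the bits read before the step in question, $Z$ has mean $\bar w(\theta)$ and $u(\theta)$ has mean 1. So the value at $\theta$ of the current function is a martingale with values in $[0,1]$. Each round stops with conditional probability at least $\eta^{(d+1)s}$. The martingale is therefore almost surely eventually equal to the output, and the output has mean $W(\theta)(1)$.

For $Y=\{z_1,\dots,z_k\}$, decide successively for $j=1,\dots,k-1$ whether to output $z_j$. Use the binary rule on unread bits, with target $W(\theta)(z_j)/\sum_{l\ge j}W(\theta)(z_l)$. If all decisions are negative, output $z_k$. ∎

Taking $W=(1/2,1/2)$ and recalling Theorem 6, we obtain the criterion for one bit.

**Corollary 11.** *An arbitrary drift model $K$ has a fair rule if and only if $\dim T(K)<\infty$. In that case it has one which stops almost surely for every $p\in K$.*

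## 4 The infinite case

**Definition 12.** A *normaliser* is a map $\Phi:B^*\to B^*$ which preserves the prefix order. We write $\Phi(\mathbf x)=\lim_n\Phi(\mathbf x(n))$. It is *exact* for $K$ if, under every $\mu_p$ with $p\in K$, the output $\Phi(\mathbf x)$ is almost surely infinite and has the uniform distribution on $B^\omega$.

**Fact 13.** *If $\Phi$ is exact for an arbitrary drift model $K$, then its first output bit defines a fair rule. Moreover, for every $p\in K$, almost surely*
$$|\Phi(\mathbf x(n))|\le\sum_{i\le n}H(p_i)+o(n).$$

*Proof.* The first claim is immediate. Every input extending $x$ gives an output extending $\Phi(x)$, so $\mu_p(x)\le2^{-|\Phi(x)|}$. Apply the strong law of large numbers to $-\log\mu_p(\mathbf x(n))$, whose summands are independent and uniformly bounded. ∎

Repeating the rule of Corollary 11 gives an exact normaliser, but possibly a very slow one. To attain the bound in Fact 13 we hash long blocks, and call the factory on a rare event to cancel the error of the hash. Almost surely it will be called only finitely often, so its running time will not affect the rate.

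The correction may depend on $Ap$, but not on $p$ itself. We must therefore treat together all biases with the same filtered value. For $n>d$, the filter $A$ maps $\mathbb R^n$ onto $\mathbb R^{n-d}$. For $\theta\in[0,1]^{n-d}$ and $x\in B^n$, put
$$V_\theta=\operatorname{span}\{\mu_r:r\in\mathbb R^n,\ Ar=\theta\}\subseteq\mathbb R^{B^n},$$
$$M_\theta(x)=\max\{|v(x)|:v\in V_\theta,\ \|v\|_1\le1\}.$$
Let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$. Let $\Theta_n\subseteq[0,1]^{n-d}$ be the compact set of prefixes of length $n-d$ of elements of $\Theta$.

**Fact 14.** *We have $\dim V_\theta\le(n+1)^d$. For any $\theta,\theta'$ there is an invertible linear map $\Gamma$ with $\Gamma V_\theta=V_{\theta'}$ and*
$$\|\Gamma^{\pm1}-I\|_{\ell^1\to\ell^1}\le\exp\big(C^n\|\theta-\theta'\|_\infty\big)-1,$$
*where $C$ depends only on $q$. In particular, $\Pi_\theta$ and $M_\theta(x)$ are continuous in $\theta$.*

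*Proof.* The set $\{r:Ar=\theta\}$ is an affine space of dimension $d$, on which $\mu_r$ is a vector-valued polynomial of degree at most $n$. This bounds the dimension.

Solve the recurrence $q(S)b=\|q\|_1(\theta'-\theta)$ with $b_1=\dots=b_d=0$. Then $2\|b\|_1\le C^n\|\theta-\theta'\|_\infty$ for a suitable $C$. Put
$$\Gamma_b=\bigotimes_{i=1}^n(I+b_iJ),\qquad J=\begin{pmatrix}-1&-1\\1&1\end{pmatrix}.$$
We have $\Gamma_b\mu_r=\mu_{r+b}$, $\Gamma_b^{-1}=\Gamma_{-b}$ and $\|\Gamma_b-I\|\le\prod_i(1+2|b_i|)-1$. Take $\Gamma=\Gamma_b$. ∎

The next lemma says that the filtered drift has zero entropy. Its proof is a version of Maurey's sampling argument [18].

**Lemma 15.** *For every $\epsilon>0$ and all large $n$, the set $\Theta_n$ is covered by at most $2^{\epsilon n}$ balls of $\ell^1$-radius $\epsilon n$ with centres in $[0,1]^{n-d}$.*

*Proof.* Take $c,h,L$ from Lemma 8 with $i=N=1$ and $\sigma<1/6$. By shift-invariance, $|\theta_i-c-\sum_jh_j\theta_{i+j-1}|\le\sigma$ for all $i$ and all $\theta\in\Theta$.

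Fix $\theta\in\Theta$, and let $\xi_1,\dots,\xi_{n+L}$ be independent bits with means $\sigma\theta_j$. The variable $c+\sigma^{-1}\sum_jh_j\xi_{i+j-1}$ has mean within $\sigma$ of $\theta_i$, and variance at most $\sigma$. Its nearest point $\hat\theta_i$ in $[0,1]$ thus satisfies $\mathbb E|\hat\theta_i-\theta_i|\le2\sqrt\sigma$.

By Markov's inequality, some outcome $\xi$ has at most $3\sigma(n+L)$ ones and gives $\sum_{i\le n-d}|\hat\theta_i-\theta_i|\le6\sqrt\sigma\,n$. The vector $\hat\theta$ is determined by $\xi$, and there are at most $2^{H(3\sigma)(n+L)}$ strings with so few ones. Take $\sigma$ small. ∎

Define
$$M_n^*(x)=\max_{\theta\in\Theta_n}M_\theta(x),\qquad\Lambda_n=\sum_{x\in B^n}M_n^*(x).$$
Since $M_n^*(x)\ge\mu_p(x)$ for $p\in K$, we have $\Lambda_n\ge1$. This is an analogue, for signed combinations of sources, of Shtarkov's sum of maximal likelihoods [19]. For a single space, such sums appear as total sensitivities in [13].

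**Lemma 16.** $\log\Lambda_n=o(n)$.

*Proof.* Fix $\ell>d$, and first consider strings of length $\ell$. By Auerbach's lemma, $V_\theta$ has a basis of vectors $v_j$ with $\|v_j\|_1=1$, in which every coordinate of a vector $v$ is at most $\|v\|_1$ in absolute value. So $M_\theta(x)\le\sum_j|v_j(x)|$. The function $\tilde M_\theta=M_\theta+2^{-\ell}$ therefore satisfies
$$\sum_{x\in B^\ell}\tilde M_\theta(x)\le2(\ell+1)^d.\tag{3}$$
As $\log\tilde M_\theta(x)$ is bounded and uniformly continuous in $\theta$, there is a constant $C_\ell$ such that
$$\tilde M_\theta(x)\le2^{1+C_\ell\|\theta-\theta'\|_1}\tilde M_{\theta'}(x)\qquad(x\in B^\ell,\ \ \theta,\theta'\in[0,1]^{\ell-d}).\tag{4}$$

Next, let $V,V'$ be two spaces of functions on finite sets, with associated maxima $M,M'$. Every $v\in V\otimes V'$ satisfies
$$|v(x,x')|\le M(x)\sum_{z}|v(z,x')|\le M(x)M'(x')\|v\|_1.\tag{5}$$

Now cut $x\in B^n$ into $k=\lfloor n/\ell\rfloor$ pieces $x^1,\dots,x^k$ of length $\ell$, and a remainder. For $\theta\in[0,1]^{n-d}$ put $\theta^j=(\theta_{(j-1)\ell+1},\dots,\theta_{j\ell-d})$. Since each $\mu_r$ is a product,
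$$V_\theta\subseteq V_{\theta^1}\otimes\dots\otimes V_{\theta^k}\otimes\mathbb R^{B^{n-k\ell}}.$$
If $\theta$ lies in a ball of Lemma 15 with centre $\hat\theta$, then (5) and (4) give
$$M_\theta(x)\le\prod_jM_{\theta^j}(x^j)\le2^{k+C_\ell\epsilon n}\prod_j\tilde M_{\hat\theta^j}(x^j).$$
Summing over the centres and over $x$, and using (3), we get
$$\Lambda_n\le2^{\epsilon n+C_\ell\epsilon n+\ell}\big(4(\ell+1)^d\big)^{n/\ell}.$$
Take logarithms and divide by $n$. Let $n\to\infty$, then $\epsilon\to0$, then $\ell\to\infty$. ∎

For $x\in B^n$, let $m(x)$ be the largest $m\in\{1,\dots,n\}$ with $M_n^*(x)\le2^{-m-3\sqrt n}$, or 0 if there is none. This will be the length of the hash of $x$. As is usual in the study of extractors (see [10]), we find the hash by random choice.

**Lemma 17.** *For all large $n$ there is a map $\varphi:B^n\to B^{\le n}$ with $|\varphi(x)|=m(x)$ such that the functions*
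$$f_z(x)=[\varphi(x)=z]-2^{-|z|}\,[\,m(x)=|z|\,]$$
*satisfy $|\langle f_z,v\rangle|\le2^{-|z|-\sqrt n}\|v\|_1$ for all $z\in B^{\le n}$, $\theta\in\Theta_n$ and $v\in V_\theta$.*

*Proof.* Choose the $\varphi(x)\in B^{m(x)}$ independently and uniformly. For the empty string, $f_z=0$. Fix $z$ of length $m\ge1$, and fix $v$ in the union $\mathcal U$ of the $\ell^1$ unit balls of the spaces $V_\theta$, $\theta\in\Theta_n$.

Then $\langle f_z,v\rangle$ is a sum of independent centred terms bounded by $\gamma=2^{-m-3\sqrt n}$, with total variance at most $2^{-m}\gamma$. Put $t=2^{-m-\sqrt n-1}$. Bernstein's inequality gives
$$\Pr\big(|\langle f_z,v\rangle|>t\big)\le2\exp\Big(-\frac{t^2}{2\cdot2^{-m}\gamma+2\gamma t/3}\Big)\le2\exp\big(-2^{\sqrt n-4}\big).$$

The set $\mathcal U$ has an $8^{-n}$-dense subset of size $2^{n^{O(1)}}$. Indeed, by Fact 14, there are $2^{O(n^2)}$ points of $\Theta_n$ whose unit balls together come within $8^{-n}/2$ of every point of $\mathcal U$. Each of these balls has dimension at most $(n+1)^d$, so it has an $(8^{-n}/2)$-dense subset of size $2^{O(n^{d+1})}$.

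A union bound gives, for large $n$, a map $\varphi$ with $|\langle f_z,v\rangle|\le t$ for all $z$ and all $v$ in the dense subset. As $\|f_z\|_\infty\le1$ and $8^{-n}\le t$, the bound $2t$ holds throughout $\mathcal U$. ∎

We now express the error of the hash as the expectation of a uniformly small function.

**Lemma 18.** *For $\varphi$ as in Lemma 17 there are vectors $g_{z,\theta}\in\mathbb R^{B^n}$, continuous in $\theta\in\Theta_n$, such that*
$$f_z-g_{z,\theta}\perp V_\theta,\qquad\|g_{z,\theta}\|_\infty\le4\cdot2^{-|z|-\sqrt n},\qquad\sum_{z\in B^{\le n}}g_{z,\theta}=0.$$

*Proof.* Fix $z$ and $\theta'\in\Theta_n$. By Lemma 17 and the Hahn–Banach theorem, there is a $g$ with $f_z-g\perp V_{\theta'}$ and $\|g\|_\infty\le2^{-|z|-\sqrt n}$. The vector $g+\Pi_\theta(f_z-g)$ is continuous in $\theta$, equals $g$ at $\theta'$, and has the orthogonality property at every $\theta$. Near $\theta'$ its norm is at most $2\cdot2^{-|z|-\sqrt n}$.

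Both properties are preserved by convex combinations. So a partition of unity gives a continuous choice on all of $\Theta_n$ with this bound.

Finally, subtract from each $g_{z,\theta}$ the average of the $g_{z',\theta}$ over $|z'|=|z|$. This average is orthogonal to $V_\theta$, because $\sum_{|z'|=|z|}f_{z'}=0$. The subtraction makes the sum zero and at most doubles the bound. ∎

**Proposition 19.** *There are numbers $r_n=o(n)$ and, for all large $n$, rules $F_n$ with values in $B^{\le n}$, such that the following hold for every $p\in K$.*

*(a) The rule $F_n$ reads at least $n$ bits and stops almost surely. Output strings of equal length have equal probability.*

*(b) With probability at least $1-n^{-2}$, it reads at most $n+r_n$ bits and outputs at least $\sum_{i\le n}H(p_i)-r_n$ bits.*

*Proof.* Put $s=\lceil n^{1/3}\rceil$, $N=n+s(d+1)$ and $\kappa=8(n+1)2^{-\sqrt n}$. The rule reads $x=\mathbf x(n)$. It then reads $y_{j_1},\dots,y_{j_s}$, where $j_l=n+1+(l-1)(d+1)$. For $\theta\in\Theta$ define
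$$u(\theta)=\prod_{l=1}^s\frac{1-y_{j_l}}{1-\theta_{j_l}}\in[0,\eta^{-s}].$$
For large $n$ we have $\kappa\eta^{-s}<1$. Writing $g_{z,\theta}$ for the vector attached to the prefix of $\theta$, put
$$W(\theta)(z)=\big(1-\kappa u(\theta)\big)[\varphi(x)=z]+u(\theta)\Big(\frac{\kappa2^{-|z|}}{n+1}-(1-\kappa)g_{z,\theta}(x)\Big).$$
By Lemma 18 the last bracket is positive, and its sum over $z\in B^{\le n}$ is $\kappa$. So $W(\theta)$ is a probability vector, continuous in $\theta$.

If some $y_{j_l}$ equals 1, then $u$ vanishes identically, and the rule outputs $\varphi(x)$ at once. Otherwise $W$ is strictly positive, and the rule runs the factory of Theorem 10 for $W$ and $N$. In both cases the conditional law of the output, given the first $N$ bits, is $W(Ap)$.

Let $\theta=Ap$. The variable $u(\theta)$ has mean 1 and is independent of $x$. The law of $x$ belongs to $V_\theta$, so $\mathbb E_pg_{z,\theta}(x)=\mathbb E_pf_z(x)$. Therefore
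$$\begin{aligned}\mu_p(F_n=z)&=(1-\kappa)\,\mathbb E_p\big([\varphi(x)=z]-f_z(x)\big)+\frac{\kappa2^{-|z|}}{n+1}\\&=2^{-|z|}\Big((1-\kappa)\,\mu_p\big(m(x)=|z|\big)+\frac\kappa{n+1}\Big).\end{aligned}$$
This proves (a).

For (b), we exclude three events.

1. The factory is called. This has probability at most $(1-\eta^{d+1})^s$.
2. We have $M_n^*(x)>2^{\sqrt n}\Lambda_n\,\mu_p(x)$. This has probability at most $2^{-\sqrt n}$, since $M_n^*(x)/\mu_p(x)$ has mean $\Lambda_n$.
3. We have $-\log\mu_p(x)<\sum_{i\le n}H(p_i)-n^{2/3}$. By Hoeffding's inequality this has probability at most $\exp(-cn^{1/3})$, where $c>0$ depends only on $\eta$.

For large $n$ these bounds sum to less than $n^{-2}$. Outside the three events the rule reads $N$ bits, and its output has length
$$m(x)\ge\min\big(n,\,-\log M_n^*(x)-3\sqrt n-1\big)\ge\sum_{i\le n}H(p_i)-n^{2/3}-\log\Lambda_n-4\sqrt n-1.$$
Lemma 16 completes the proof. ∎

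We can now prove the main result.

**Theorem 20.** *Let $K$ be a drift model. If $\dim T(K)=\infty$, then $K$ has no fair rule and no exact normaliser. If $\dim T(K)<\infty$, then $K$ has an exact normaliser $\Phi$ such that, for every $p\in K$,*
$$|\Phi(\mathbf x(t))|=\sum_{i\le t}H(p_i)+o(t)\qquad\mu_p\text{-almost surely}.$$

*Proof.* The first part is Theorem 6 together with Fact 13.

For the second, fix a large $n_0$. Apply $F_{n_0},F_{n_0+1},\dots$ in turn, each to the unread part of the input, and concatenate their outputs $z_{n_0},z_{n_0+1},\dots$. Suppose that $\tau$ bits are read before stage $n$. Given those bits, the remaining input has law $\mu_{S^\tau p}$, and $S^\tau p\in K$. So Proposition 19 applies conditionally at every stage.

By the Borel–Cantelli lemma, almost surely the event in (b) occurs at all but finitely many stages. At such a stage, the output length is at least the sum of $H(p_i)$ over the positions read, minus $2r_n$. Only $O(\sqrt t)$ stages begin by time $t$. For large $t$ the unfinished stage has read $O(\sqrt t)$ bits. The total deficit at time $t$ is thus at most
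$$O(1)+\sum_{n\le O(\sqrt t)}2r_n+O(\sqrt t)=o(t).$$
Since $H(p_i)\ge H(\eta)>0$, the output is almost surely infinite.

Let $\mathbf u\in B^\omega$ be uniform and independent of the input. By (a), given the input read before stage $n$, the sequence $z_n\mathbf u$ is uniform. So $z_{n_0}\cdots z_n\mathbf u$ has the same law as $z_{n_0}\cdots z_{n-1}\mathbf u$, and by induction it is uniform. These sequences converge almost surely to $\Phi(\mathbf x)$, which is therefore uniform too. The upper bound on the length is Fact 13. ∎

## 5 Role of the drift model for QRNGs

One way to strengthen the model of [1] is to bound the higher differences of the drift as well as its speed. This helps only when it abolishes the drift. Write $\Delta=S-I$.

**Corollary 21.** *Let $0<\delta_0<\min(\bar p,1-\bar p)$, and let $0<\delta_k\le\infty$ for $k\ge1$. Let $K$ consist of the sequences $\bar p+\varepsilon$ with $\|\Delta^k\varepsilon\|_\infty\le\delta_k$ for all $k\ge0$. If $\liminf_kk\,\delta_k^{1/k}=0$, then every element of $K$ is constant. Otherwise no rule is fair for $K$.*

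*Proof.* Suppose that the lower limit is zero. Given an integer $C\ge2$, choose $k\ge2$ with $(eCk)^k\delta_k\le1$, and put $L=Ck^2$. Fix $i$, and let $P$ be the polynomial of degree less than $k$ with $P(t)=\varepsilon_{i+t}$ for $t=0,\dots,k-1$. Newton's interpolation formula gives
$$|\varepsilon_{i+t}-P(t)|\le\binom tk\delta_k\le1\qquad(t=0,\dots,L).$$
So $|P|\le2$ at these integers. If $D=\max_{[0,L]}|P'|$, then $|P|\le2+D/2$ on $[0,L]$. Markov's inequality for polynomials gives $D\le(2k^2/L)(2+D/2)$. Hence $|\varepsilon_{i+1}-\varepsilon_i|\le D\le4/(C-1)$, and $C$ is arbitrary.

Otherwise there is a $c>0$ with $\delta_k\ge c^{k+1}/k!$ for all $k\ge0$. We use three properties of the Bessel functions of integer order $j\ge0$, for $s>0$ [15, §§10.7, 10.14]:
$$|J_j(s)|\le1,\qquad|J_j(s)|\le\frac{(s/2)^j}{j!},\qquad J_2(s)=\sqrt{\frac2{\pi s}}\Big(\cos\big(s-\tfrac{5\pi}4\big)+o(1)\Big)\quad(s\to\infty).$$
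Let
$$g(t)=\frac{J_2(2\sqrt t)}t=\sum_{j\ge0}\frac{(-t)^j}{j!\,(j+2)!}.$$
Then $g^{(k)}(t)=(-1)^kt^{-(k+2)/2}J_{k+2}(2\sqrt t)$, so $|g^{(k)}(t)|\le1/k!$ for $t>0$. The sequence $\varepsilon_i=c\,g(ci)$ satisfies $\|\Delta^k\varepsilon\|_\infty\le c^{k+1}/k!$ and $|\varepsilon_i|\le1/i$. It is therefore a transient.

By the asymptotic formula, $\limsup_ii^{5/4}|\varepsilon_i|>0$. If $T(K)$ had finite dimension, all its elements would decay exponentially, by Fact 3(b). So Theorem 6 applies. ∎

Information about the causes of the drift can be more useful. Let $E$ be a non-empty compact subset of the closed unit disc, and let $0<\beta<\min(\bar p,1-\bar p)$. Let $K_E$ consist of the sequences
$$p_i=\bar p+\operatorname{Re}\int_E\zeta^{i-1}\,d\nu(\zeta),$$
where $\nu$ is a complex measure of total variation at most $\beta$. The point $1$ represents a constant offset. Other points of the circle represent oscillations, and interior points represent damped modes, such as warming up. The set $K_E$ is convex, closed by weak-* compactness, and shift-invariant because $\nu$ can be replaced by $\zeta\nu$.

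**Corollary 22.** *The model $K_E$ has a fair rule if and only if $E$ has finitely many points in the open disc and meets the circle in a set of Lebesgue measure zero. In that case it has an exact normaliser attaining the entropy rate.*

*Proof.* We show that the condition is equivalent to $\dim T(K_E)<\infty$.

Suppose that the dimension is finite, and take $q$ from Fact 3(b). Let $\nu_0$ be either a point mass at a point of $E$ in the open disc, or arc length restricted to $E$. For small $\epsilon>0$, the measure $\nu=\epsilon\,\overline q\,\nu_0$ is admissible. Its moments are square-summable, by geometric decay or by Bessel's inequality. So it defines a transient, and
$$0=\operatorname{Re}\int q\,d\nu=\epsilon\int|q|^2\,d\nu_0.$$
Since $q$ has finitely many zeros, the condition on $E$ follows.

Conversely, assume the condition. A transient has the form $v_{k+1}=\int\zeta^kd\nu$, $k\ge0$, for a measure $\nu$ on the union of $E$ and its complex conjugate. The part of $\nu$ in the open disc has finite support, so it contributes an element of $\ell^2$. Hence the part $\nu_1$ on the circle also has square-summable moments. Subtract from $\nu_1$ a measure with an $L^2$ density and the same moments for $k\ge0$.

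By the theorem of F. and M. Riesz, a measure on the circle which annihilates all $\zeta^k$ with $k\ge0$ is absolutely continuous. So $\nu_1$ is absolutely continuous. It is carried by a null set, and therefore vanishes. Thus all transients lie in the span of finitely many geometric sequences. ∎

So a Cantor set of frequencies of measure zero can be removed exactly, while an interval of frequencies cannot, however narrow it is and however small $\beta$ is.

**Example 23.** Fix an irrational $\alpha$, a constant $C>0$ and $0<\eta<1/2$. Let $K$ consist of the sequences $p_i=g(i\alpha)$, where $g:\mathbb R/\mathbb Z\to[\eta,1-\eta]$ is $C$-Lipschitz. This is a drift model; it is closed by the Arzelà–Ascoli theorem. Every tail of $(i\alpha)_i$ is dense, so a difference of two elements of $K$ which tends to zero is zero. Hence $T(K)=\{0\}$, and $K$ can be normalised exactly at the entropy rate. The span of $K$ has infinite dimension, so by Proposition 5 no block rule is fair.

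## 6 Conclusions

For independent bits whose biases lie in a known closed, convex, shift-invariant set, bounded away from 0 and 1, exact un-biasing admits no intermediate rate. Either no fair bit can be obtained, or asymptotically all the entropy can. The dimension of the space of transients decides which. In particular, the impossibility of exact un-biasing in the model of Abbott and Calude holds for every stopping rule. It survives any positive bounds on higher differences that still allow a non-constant bias.

Our normalisers are deterministic maps, but we have not studied their computability or cost. It is an *open question* which drift models have a fair rule with finite expected stopping time. It is also an *open question* what replaces our criterion for non-convex models, where the comment after Theorem 6 shows that it fails.

## References

1. A. A. Abbott, C. S. Calude. Von Neumann normalisation of a quantum random number generator. *Computability* 1 (2012); arXiv:1101.4711.
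2. S. Beigi, A. Bogdanov, O. Etesami, S. Guo. Complete classification of generalized Santha–Vazirani sources. arXiv:1709.03053.
3. S. Beigi, O. Etesami, A. Gohari. Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources. *SIAM J. Comput.* 46 (2017).
4. M. Blum. Independent unbiased coin flips from a correlated biased source: a finite state Markov chain. *Combinatorica* 6 (1986).
5. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994).
6. L. E. Dubins, L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.
7. P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* 43 (1972).
8. A. Garivier. The exhaustive Peres transform: extraction and universal coding. arXiv:2610.26396.
9. S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49 (1948).
10. J. Kamp, A. Rao, S. Vadhan, D. Zuckerman. Deterministic extractors for small-space sources. *J. Comput. System Sci.* 77 (2011).
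11. M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994).
12. Z. Kosloff, T. Soo. Some factors of nonsingular Bernoulli shifts. arXiv:2010.04636.
13. M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. *Proc. SODA*, 2010.
14. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15 (2005).
15. F. W. J. Olver et al. (eds.). *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.
16. R. Paes Leme, J. Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216.
17. Y. Peres. Iterating von Neumann's procedure for extracting random bits. *Ann. Statist.* 20 (1992).
18. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
19. Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission* 23 (1987).
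20. J. von Neumann. Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* 12 (1951).
21. H. Zhou, J. Bruck. Efficient generation of random bits from finite state Markov chains. arXiv:1012.5339.
22. H. Zhou, J. Bruck. Efficiently extracting randomness from imperfect stochastic processes. arXiv:1209.0734.
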